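# The cost of ignorance for traffic through a network with rare fast roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish drivers can be better off when they are unsure which roads are fast. For a directed square lattice of size $L$ in which a random fraction $p$ of the roads is fast but congestible, Saray *et al.* argued that any level of ignorance $\alpha\le 2/3$ improves traffic for every $p$, and that $\alpha=2/3$ is optimal. Here we ask what becomes of these rules when fast roads are rare. We prove that, for small $p$ and with high probability in a large lattice, no flow can avoid a spreading resistance of about $(2/\pi)\ln(1/p)$ around the fast roads. Ignorant drivers mistake this resistance for congestion. When $p\to0$ with $L\sqrt p\ge2$ and total current proportional to $L\sqrt p$, they achieve the optimal time saving, to leading order, at $\alpha=\pi/\ln(1/p)$. At unit current, every fixed $\alpha\in(0,1)$ makes traffic worse, with high probability, for suitable $L$-dependent $p$. For fixed $p$ below the percolation threshold and $L\to\infty$, any $\alpha\in[8/9,1)$ raises the mean commute time at some arbitrarily small traffic densities. For small $p$ the same holds above $(4\pi+o(1))/\ln(1/p)$. The case of unit current at fixed $p$ remains open.

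## I. Introduction

A driver who picks the quickest route does not pay for the delay caused to others, so fast roads are overused in equilibrium. In Pigou's example, a unit of traffic chooses between a slow road with commute time $1$ and a fast road whose commute time equals its current. Everyone takes the fast road, although an even split would be best. Drivers who doubt which road is which move toward that split.

Skinner [1] mixed Pigou's two road types at random in a directed lattice, and Rose, O'Dea and Hopcraft [2] varied the total current in a similar model. Saray *et al.* [3] added an ignorance parameter $\alpha$. They defined the *price of ignorance* $P_I$ as the ratio of equilibrium commute times with and without ignorance. From simulations and scaling arguments they concluded that $P_I\le1$ for $\alpha\le2/3$ at every fast-road fraction $p$, and that $\alpha=2/3$ is the best level.

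The closest rigorous results we know concern drivers who multiply every true congestion term by a common factor [4, 5]. On any network with linear costs, a factor between one and two cannot hurt, and a factor of two gives the optimum [4]. The ignorance of Ref. [3] differs in one respect: it also makes drivers see congestion on slow roads, where there is none. This seems harmless when each slow road carries little traffic. But the traffic on an isolated fast road must converge onto it and then spread out again, and in two dimensions the resistance of such a pattern diverges logarithmically.

In this paper we ask: How much ignorance is useful when fast roads are rare? Is any fixed level safe for every composition of the network?

The answer to the second question is no. We first show that the logarithmic resistance cannot be avoided by any flow, even one that exploits rare clusters of fast roads in an arbitrarily large system. When the total current is proportional to $L\sqrt p$, the role of $2/3$ is then taken over by $\pi/\ln(1/p)$. We also bound the useful level of ignorance in light traffic at every $p$ below the percolation threshold.

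## II. Model and a limiting case

### A. Network and equilibrium

The vertices are the points $(t,y)$ with $0\le t\le2L$, $y\in\mathbb Z/2L\mathbb Z$ and $t+y$ even. Roads lead from $(t,y)$ to $(t+1,y\pm1)$, so there are $2L$ layers of $2L$ roads. The distance between two roads is the sup-distance between their midpoints. Along a directed path it equals the difference in layers.

Each road is independently fast with probability $p$, and $f$ denotes the set of fast roads. A road carrying current $x_e$ has commute time $x_e$ if it is fast and $1$ if it is slow. A *flow* $\mathbf x$ of total current $D$ is a nonnegative combination of left-to-right paths with total weight $D$. Reference [3] takes $D=1$. We write

$$
S=\sum_{e\notin f}x_e,\qquad T=\sum_{e\in f}x_e,\qquad Q_f=\sum_{e\in f}x_e^2,\qquad Q=\sum_e x_e^2 .
$$

Since $S+T=2LD$, the average commute time is

$$
C=\frac{S+Q_f}{D}=2L-\frac{T-Q_f}{D}. \tag{1}
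$$

An ignorant driver weights a road's true cost function by $1-\alpha/2$ and the other cost function by $\alpha/2$. The equilibrium $\mathbf x_\alpha$ minimizes the sum of the integrated perceived costs [6]. For $\alpha<1$ that sum equals $\alpha LD$ plus $(1-\alpha)$ times

$$
S+\tfrac12Q_f+\kappa Q,\qquad \kappa=\frac{\alpha}{4(1-\alpha)}. \tag{2}
$$

The price of ignorance is $P_I=C(\mathbf x_\alpha)/C(\mathbf x_0)$.

For comparison, let $\mathbf x^{(a)}$ be the equilibrium of informed drivers who pay a toll $ax_e$ on each fast road. It maximizes

$$
V_a(\mathbf x)=T-\tfrac{1+a}{2}Q_f .
$$

Thus $a=0$ gives $\mathbf x_0$, and $a=1$ gives the optimum, with commute time $C_{\rm opt}$. By concavity, every flow of the same total current satisfies

$$
V_a(\mathbf x^{(a)})-V_a(\mathbf x)\ge\tfrac12\sum_{e\in f}\big(x_e-x^{(a)}_e\big)^2. \tag{3}
$$

The flow $\mathbf x_\alpha$ maximizes $V_0-\kappa Q$. Comparing it with the uniform flow $x_e=D/2L$ gives, for $D\le4L$,

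$$
V_0(\mathbf x_\alpha)-\kappa Q(\mathbf x_\alpha)\ge-\kappa D^2. \tag{4}
$$

### B. A single fast road

The *cone of depth $m$* of a road consists of the roads that can be among the next $m$ on a path through it, where $m<L$. Label its vertices by the numbers $(i,j)$ of up and down steps. We use

$$
\sum_{0<i+j<m}\frac1{i^2+j^2}=\frac\pi2\ln m+O(1). \tag{5}
$$

To spread current through the cone, draw a ray from the origin at a uniform angle in $(0,\pi/2)$. Follow the unit squares $[i,i+1]\times[j,j+1]$ that it crosses for $m$ steps. We call this random path a *funnel*.

A funnel uses the two roads leaving $(i,j)$ with probabilities $\frac2\pi\frac{i}{i^2+j^2}$ and $\frac2\pi\frac{j}{i^2+j^2}$, up to $O((i+j)^{-2})$. The squares of these probabilities therefore sum to $\frac2\pi\ln m+O(1)$. Each endpoint has probability $O(1/m)$, and the law is symmetric between up and down.

For lower bounds we use the potential $U=\frac12\ln(1+i^2+j^2)$. Its increments $\nabla U_e$ are nonnegative, and they are $O(1/k)$ in the $k$th layer of the cone. They add up to at least $\ln m-1$ along every path across the cone. By Eq. (5), their squares sum to $\frac\pi2\ln m+O(1)$.

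Fast roads are typically $p^{-1/2}$ apart. A current $x$ that enters and leaves a fast road through funnels of this depth contributes about $R_px^2$ to $Q$, where

$$
R_p=\frac2\pi\ln\frac1p .
$$

Equation (2) then suggests that ignorance acts as a toll of strength $a=2\kappa R_p$.

## III. Main results

The first result says that the estimate for one road is a lower bound for every flow.

**Theorem 1.** *For each $\epsilon>0$ there are $p_0,\eta>0$ such that, for $0<p\le p_0$ and every $L$, with probability at least $1-L^{-\eta}$ all flows satisfy*

$$
Q\ge(1-\epsilon)R_p\,Q_f .
$$

Put $n=L\sqrt p$. The mean number of fast roads is $4n^2$, and $n$ is the scale of the time that they can save a driver.

**Theorem 2.** *Fix $r>0$ and $a\ge0$. Let $p\to0$ with any $L$ such that $n\ge2$, with $D=rn$, and with $\alpha\ln(1/p)\to\pi a$. Then*

$$
\mathbb E\,\big|C(\mathbf x_\alpha)-C(\mathbf x^{(a)})\big|=o(n).
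$$

*In particular, $\alpha=\pi/\ln(1/p)$ gives $\mathbb E[C(\mathbf x_\alpha)-C_{\rm opt}]=o(n)$. If $a\ne1$, and either $D=1$ or $r$ exceeds a constant depending on $a$, then $\liminf\mathbb E[C(\mathbf x_\alpha)-C_{\rm opt}]/n>0$.*

The system may be arbitrarily large compared with the spacing of fast roads. By the result of Ref. [4] quoted above, levels with $a\le1$ do no harm, up to the error $o(n)$. When $r$ is small, larger multiples of $1/\ln(1/p)$ do harm.

**Theorem 3.** *There are constants $p_0,K>0$ such that, if $0<p\le p_0$, $0<\alpha<1$ and*

$$
\frac{K}{\alpha\ln(1/p)}\le\frac Dn\le\frac1K,
$$

*then $P_I\ge1+\sqrt p/40$ with probability tending to one as $n\to\infty$.*

For example, take $D=1$, as in Ref. [3], and $p=(\ln L)/L^2$. Then every fixed $\alpha\in(0,1)$ has $P_I>1$ with probability tending to one.

So $P_I\le1$ does not hold at $\alpha=2/3$ for all $p$ and $L$. The argument of Ref. [3] drops the term $Q-Q_f$ because it is small compared with $C$. However, it need not be small compared with the difference $C(\mathbf x_\alpha)-C(\mathbf x_0)$, whose sign is at issue.

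The last result keeps $p$ fixed and allows the current per road to be arbitrarily small. Here $p_c$ is the threshold for directed percolation.

**Theorem 4.** *Fix $0<p<p_c$. Let $R\ge1$ be such that all flows satisfy $Q\ge RQ_f$ with probability tending to one as $L\to\infty$. If $8/(8+R)\le\alpha<1$, then for every $\rho_1>0$,*

$$
\liminf_{L\to\infty}\ \sup_{0<D\le2L\rho_1}\frac{\mathbb E\,C(\mathbf x_\alpha)}{\mathbb E\,C(\mathbf x_0)}>1 .
$$

One can always take $R=1$, which gives the level $8/9$. By Theorem 1, the level is $(4\pi+o(1))/\ln(1/p)$ for small $p$.

## IV. The spreading resistance of many fast roads

We prove Theorem 1 by an energy–entropy comparison, in the spirit of those used for the planar Coulomb gas [7].

Fix a small $\eta>0$. Given a flow, list the fast roads $e_1,e_2,\dots$ in order of decreasing current $x_1\ge x_2\ge\cdots$. Let $d_i$ be the distance from $e_i$ to the nearest earlier road in the list, with $d_1=2L$. Then $e_i$ and $e_j$ are at least $\min(d_i,d_j)$ apart. Let $b_i\in[1,L]$ be the position of the layer of $e_i$, counted from the nearer end of the network. We assign to $e_i$ the area

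$$
A_i=d_i\min(d_i,b_i).
$$

### A. The energy of each area

We claim that, for a constant $B=B(\eta)$,

$$
Q\ge\sum_ix_i^2\Big[(1-3\eta)\frac2\pi\ln A_i-B\Big]. \tag{6}
$$

Choose a large constant $d_0=d_0(\eta)$. The terms with $d_i<d_0$ are negative for large $B$, so we ignore them. Around every other $e_i$ draw a ball of radius $m_i=\lfloor d_i^{1-\eta}\rfloor\le d_i/8$. Rank these balls by $d_i$, breaking ties arbitrarily. From each ball remove all balls of lower rank, which we call its *holes*. The remaining regions are disjoint.

A path spends little time in holes. Consider the $k$ roads that follow $e_i$ on some path, and the holes $j$ with $2^l\le d_j<2^{l+1}$. If one of them meets these roads, then $d_j\le k+d_j/8$, so $2^l\le2k$. Their centers are at least $2^l$ apart and their radii are at most $2^l/4$. The $k$ roads therefore meet at most $1+2k/2^l\le4k/2^l$ of these holes, each in at most $6\cdot2^{l(1-\eta)}$ roads. Summing over $2^l>d_0/2$, the fraction of the $k$ roads lying in holes tends to zero as $d_0\to\infty$, uniformly in $k$.

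Let $\Omega$ be the cone of $e_i$ of depth $m\le m_i$, with the holes removed. Since $\nabla U=O(1/k)$, summation by parts shows that for large $d_0$ the holes account for at most $\eta\ln m+1$ of the increase of $U$ along any path. Summing over the paths through $e_i$ gives

$$
\sum_{e\in\Omega}x_e\nabla U_e\ge x_i\big[(1-\eta)\ln m-2\big].
$$

Now use $x_e^2\ge2\beta x_e\nabla U_e-\beta^2(\nabla U_e)^2$ with $\beta=2x_i/\pi$. The result is

$$
\sum_{e\in\Omega}x_e^2\ge x_i^2\Big[(1-2\eta)\frac2\pi\ln m-O(1)\Big].
$$

The same holds for the backward cone. Take $m=m_i$ toward the farther end of the network. Take $m=\min(m_i,b_i-1)$ toward the nearer end, omitting this cone if $b_i=1$. The logarithms add up to at least $(1-\eta)\ln A_i-O(1)$, which proves Eq. (6).

### B. The areas cannot all be small

We next show that for small $p$, with probability at least $1-L^{-\eta}$, every ordering of the fast roads satisfies

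$$
\sum_{i\le k}\ln A_i\ge(1-2\eta)\,k\ln(1/p)\quad\text{for all }k. \tag{7}
$$

Join each of $e_2,\dots,e_k$ to a nearest earlier road. This produces a rooted tree labeled by $k$ distinct roads, and there are at most $4^k$ shapes for such a tree.

Given the position of a parent, the sum of $A^{-1-\eta}$ over positions of its child is at most a constant $Z=Z(\eta)$. Indeed,

$$
A^{-1-\eta}\le d^{-2-2\eta}+(db)^{-1-\eta}.
$$

The first term is summable over the plane. The second is summable first within a layer and then over layers. For the root, which has $A=2Lb$, the corresponding sum is at most $ZL^{-\eta}$, after increasing $Z$.

A given labeled tree is entirely fast with probability $p^k$. If it violates Eq. (7), then $\big(p^{-(1-2\eta)k}/\prod A_i\big)^{1+\eta}>1$. The probability of any violation is thus at most

$$
\sum_{k\ge1}4^kp^kp^{-(1-2\eta)(1+\eta)k}Z^kL^{-\eta}\le L^{-\eta}\sum_{k\ge1}(4Zp^\eta)^k\le L^{-\eta}.
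$$

Because $x_i^2$ is nonincreasing, Eq. (7) and summation by parts give $\sum x_i^2\ln A_i\ge(1-2\eta)\ln(1/p)\,Q_f$. With Eq. (6), this yields $Q\ge[(1-5\eta)R_p-B]Q_f$. Taking $\eta\le\epsilon/6$ and $p$ small proves Theorem 1. ∎

## V. The optimal level of ignorance

In this section and Appendix A, $o(n^2)$ denotes a random variable whose mean absolute value is $o(n^2)$. Appendix A constructs flows that match Theorem 1.

**Lemma 1.** *In the limit of Theorem 2, let $\mathbf x$ be a flow of current $D$, and let $0\le w_e\le\min(x_e,1)$ for $e\in f$. Both may depend on the network. There is a flow $\mathbf z$ of current $D$, with $z_e\le2$ on fast roads, such that*

$$
\sum_{e\in f}|z_e-w_e|=o(n^2),\qquad Q(\mathbf z)\le R_p\Big[\sum_{e\in f}w_e^2+o(n^2)\Big].
$$

Together, the two bounds replace a spread-out energy by a term carried on small defects, as happens in the homogenization of perforated domains [8].

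### A. Ignorance acts as a toll

Apply Lemma 1 to $\mathbf x^{(a)}$ with $w_e=\min\{x_e^{(a)},1/(1+a)\}$. The function $x-\frac{1+a}2x^2$ peaks at $1/(1+a)$, so

$$
V_a(\mathbf z)=V_a(\mathbf x^{(a)})+\frac{1+a}2\sum_{e\in f}\big(x^{(a)}_e-w_e\big)^2+o(n^2).
$$

Since $\mathbf x^{(a)}$ maximizes $V_a$, it follows that

$$
\sum_{e\in f}\Big(x_e^{(a)}-\frac1{1+a}\Big)_+^2=o(n^2). \tag{8}
$$

Moreover $\kappa R_p\to a/2$, and hence

$$
V_0(\mathbf x_\alpha)-\kappa Q(\mathbf x_\alpha)\ge V_0(\mathbf z)-\kappa Q(\mathbf z)\ge V_a(\mathbf x^{(a)})-o(n^2). \tag{9}
$$

Equation (4) and $T^2\le|f|Q_f$ show that $T$ and $Q_f$ are $O(|f|+n^2)$ for $\mathbf x_\alpha$. Comparison with the uniform flow gives the same bound for $\mathbf x^{(a)}$. Events of vanishing probability therefore contribute only $o(n^2)$, and Theorem 1 gives

$$
\kappa Q(\mathbf x_\alpha)\ge\tfrac a2Q_f(\mathbf x_\alpha)-o(n^2).
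$$

Inserting this into Eq. (9) gives $V_a(\mathbf x_\alpha)\ge V_a(\mathbf x^{(a)})-o(n^2)$. By Eq. (3) and the Cauchy–Schwarz inequality, the two flows have the same $T$ and $Q_f$ up to $o(n^2)$. Equation (1) now gives the first statement of Theorem 2.

### B. Other levels are not optimal

Let $\ell=\lceil p^{-1/2}\rceil$ and $k=\lfloor L/\ell\rfloor$, so that $n/4\le k\le n$. A *diamond* is the union of the paths with $\ell$ up steps and $\ell$ down steps from a given vertex. The network contains $k$ rows of $k$ diamonds, joined corner to corner within each row and sharing no roads. Each diamond contains a fast road with probability greater than $3/4$, independently of the others.

In each row choose a path that visits a fast road in every diamond that has one. Let $\mathcal L$ be the set of all fast roads on these $k$ edge-disjoint paths. Then $\mathbb E|\mathcal L|\ge3k^2/4$.

Every path used by $\mathbf x^{(a)}$ maximizes the sum of $1-(1+a)x_e^{(a)}$ over its fast roads. Comparing the $k$ chosen paths with the average used path gives

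$$
\sum_{e\in\mathcal L}\big[1-(1+a)x^{(a)}_e\big]\le\frac kD\sum_{e\in f}x^{(a)}_e\big[1-(1+a)x^{(a)}_e\big]. \tag{10}
$$

The right side is at most $|f|/4r$, which has mean $n^2/r$.

For $a\neq1$, let $a_-<a_+$ be the numbers $a$ and $1$ in order. Use Eq. (10) for $a_-$ and Eq. (8) for $a_+$:

$$
\mathbb E\sum_{e\in\mathcal L}\big(x_e^{(a_-)}-x_e^{(a_+)}\big)\ge\Big(\frac1{1+a_-}-\frac1{1+a_+}\Big)\mathbb E|\mathcal L|-\frac{n^2}r-o(n^2).
$$

For large $r$ this is at least a positive constant times $n^2$. The Cauchy–Schwarz inequality and Eq. (3) for $V_1$ then show that $\mathbb E[C(\mathbf x^{(a)})-C_{\rm opt}]$ is at least a positive constant times $n$.

If instead $D=1$, then $n$ is fixed, and with probability bounded below there is exactly one fast road. It carries $1/(1+a)$ in $\mathbf x^{(a)}$ and $1/2$ in the optimum, which gives the same conclusion. This completes the proof of Theorem 2. ∎

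## VI. When does ignorance begin to hurt?

### A. Rare fast roads

To prove Theorem 3 we first bound the number of fast roads on a path. A set of $j+1\le2L$ roads on a common path is specified by its first road, two nondecreasing sequences of step counts, and $j$ directions. The expected number of such sets that are entirely fast is at most

$$
4L^2\binom{2L+j}{j}^22^jp^{j+1}\le4n^2\big(32e^2n^2/j^2\big)^j .
$$

This tends to zero for $j=\lceil20n\rceil$. So with probability tending to one as $n\to\infty$, every path has at most $21n$ fast roads. For small $p$ we may also assume that

$$
|f|\le5n^2,\qquad|\mathcal L|\ge k^2/2,\qquad Q\ge\tfrac12R_pQ_f\ \text{ for all flows}.
$$

For $a=0$, the right side of Eq. (10) is $k[2L-C(\mathbf x_0)]$ and the left side is at least $k^2/2-21nD$. For large $K$, informed drivers therefore save

$$
2L-C(\mathbf x_0)\ge n/8-84D\ge n/10.
$$

For ignorant drivers, Eq. (4) gives $R_pT^2/(10n^2)\le Q\le T/\kappa+D^2$. Hence they save

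$$
2L-C(\mathbf x_\alpha)\le\frac TD\le n\Big[\frac{10n}{\kappa R_pD}+\sqrt{\frac{10}{R_p}}\Big].
$$

Since $\kappa\ge\alpha/4$, the first term in brackets is at most $20\pi/K$. For large $K$ and small $p$ the saving is at most $n/20$. As $C(\mathbf x_0)\le2L$, we obtain $P_I-1\ge\sqrt p/40$. ∎

### B. Light traffic at fixed $p$

The preceding comparison is too coarse for very light traffic. To prove Theorem 4 we instead average over traffic densities.

Write $D=2L\rho$ and $\mathbf x=\rho\mathbf u$, so that $\mathbf u$ has mean current one per road. Let $\hat S,\hat Q_f,\hat Q$ be the values of $S,Q_f,Q$ for $\mathbf u$, divided by $4L^2$. Then $C/2L=\hat S+\rho\hat Q_f$. Appendix B shows that a flow can nearly minimize $\hat S$ only by concentrating.

**Lemma 2.** *For $0<p<p_c$ there is a constant $\mu$ with the following properties. Here flows have current $2L$ and may depend on the network.*

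*(i) For each $\epsilon>0$ there are flows with $\hat Q$ bounded uniformly in $L$ and $\limsup\mathbb E\hat S\le\mu+\epsilon$.*

*(ii) For each $A$ there is $\zeta>0$ such that, for large $L$, $\mathbb E\hat Q\le A$ implies $\mathbb E\hat S\ge\mu+\zeta$.*

Suppose that Theorem 4 fails. Then along some sequence of sizes, $\mathbb EC(\mathbf x_\alpha)\le\mathbb EC(\mathbf x_0)+o(L)$ for every $\rho\le\rho_1$. The functions

$$
g_L(\rho)=\mathbb E\min_{\mathbf u}\big[\hat S+\rho\hat Q_f\big],\qquad h_L(\rho)=\mathbb E\min_{\mathbf u}\big[\hat S+\rho(\tfrac12\hat Q_f+\kappa\hat Q)\big]
$$

are nonnegative, nondecreasing, concave, and locally bounded uniformly in $L$. Pass to a subsequence along which they converge on $(0,\infty)$ to $g$ and $h$. The assumption on $\alpha$ says that $\frac12+\kappa R\ge\frac52$, so

$$
\Delta(\rho):=h(\rho)-g(5\rho/2)\ge0 .
$$

At a minimizer, the mean coefficient of $\rho$ is a supergradient of $g_L$ or $h_L$. It therefore converges to $g'$ or $h'$ wherever these derivatives exist. Define

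$$
c_\lambda(\rho)=g(\lambda\rho)+(1-\lambda)\rho\,g'(\lambda\rho).
$$

For almost every $\rho$, the informed equilibrium has $\mathbb EC/2L\to c_{1/2}(\rho)$, and the ignorant one has $\mathbb E\hat S\to h-\rho h'$.

Now apply the identity $\frac52(\hat S+\rho\hat Q_f)=\frac32\hat S+(\hat S+\frac52\rho\hat Q_f)$ to the ignorant equilibrium. It gives $\frac52c_{1/2}\ge\frac32(h-\rho h')+g(5\rho/2)$, or equivalently

$$
c_{5/2}-c_{1/2}+\tfrac35(\Delta-\rho\Delta')\le0\quad\text{for almost every }\rho\le\rho_1. \tag{11}
$$

The measure $\nu=-dg'$ is positive and satisfies $\int_0^1b\,\nu(db)<\infty$. In terms of it,

$$
c_{5/2}(\rho)-c_{1/2}(\rho)=\int_{\rho/2}^{5\rho/2}(b-\rho)\,\nu(db). \tag{12}
$$

Because $\ln5>8/5$, we can fix $\delta>0$ so small that

$$
I=\int_{2/5}^2(1-v)v^{\delta-1}\,dv>0 .
$$

For $\epsilon<\rho_1/5$, put $\omega(\rho)=\min\{1,(\rho/\epsilon)^{1+\delta}\}$ and $W=\omega/\rho^2$. We integrate Eq. (11) against $W$ over $(0,\rho_1)$.

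The function $\rho^{1-\delta}W$ is nonincreasing, so $(b-\rho)W(\rho)\ge(b-\rho)W(b)(b/\rho)^{1-\delta}$. In Eq. (12), a point $b\le\rho_1/2$ thus receives the weight

$$
\int_{2b/5}^{2b}(b-\rho)W(\rho)\,d\rho\ge I\omega(b).
$$

The integral of the absolute value is $O(\omega(b))$, which justifies exchanging the order of integration. Points $b>\rho_1/2$ contribute a finite amount independent of $\epsilon$.

For the remaining term, integration by parts gives

$$
\int_0^{\rho_1}(\Delta-\rho\Delta')W\,d\rho=-\frac{\Delta(\rho_1)}{\rho_1}+\int_0^\epsilon\frac{\Delta}{\rho}\,d\omega .
$$

Since $d\omega$ is a probability measure on $(0,\epsilon)$, we conclude that

$$
I\,\nu\big([\epsilon,\rho_1/2]\big)+\frac35\inf_{\rho<\epsilon}\frac{\Delta(\rho)}\rho
$$

stays bounded as $\epsilon\to0$.

Thus $g'(0+)<\infty$, and $h(\rho)\le g(0+)+O(\rho)$ along a sequence $\rho\to0$. As $h$ is concave and $h(0+)\ge g(0+)$, it follows that $h'(0+)<\infty$.

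For almost every $\rho$, the ignorant equilibrium then has $\limsup\mathbb E\hat Q\le h'(0+)/\kappa$ and $\limsup\mathbb E\hat S\le h(\rho)$. But $h(0+)\le\mu$ by Lemma 2(i). For small $\rho$ this contradicts Lemma 2(ii), which proves Theorem 4. ∎

## VII. Summary and discussion

Ignorant drivers behave as though the slow roads leading to a fast road were congested, and when fast roads are rare this imagined cost grows like $\ln(1/p)$. In the regime of Theorem 2 it supplies the optimal toll at $\alpha=\pi/\ln(1/p)$. No fixed level of ignorance is safe for all compositions and sizes, even at unit current.

Theorem 4 can be compared with the parallel-path model of Ref. [3]. That model predicts a limit of useful ignorance that can be written $6/(6+R)$, where $1/R$ is the fraction of fast roads on the best path. Extrapolated to small $p$, this formula also falls below $2/3$, although its paths cannot spread out between fast roads. Our bound $8/(8+R)$ has the same form and assumes no scaling law.

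Several questions remain. Theorem 4 finds harmful traffic densities below any given one, but it does not show that all small densities are harmful. In particular, we have not settled the case $D=1$ with $p$ fixed and $L\to\infty$, and we have no matching lower bound on useful ignorance there.

We have also not made $p_0$ explicit. The level $8/(8+R_p)$ reaches $2/3$ only at $p\approx0.002$, which suggests why the effect is hard to see in simulations with $L=100$.

## Appendix A: Rerouting a flow through funnels

We prove Lemma 1. In this appendix, $K=R_p^{1/4}$ and $m=\lfloor\ell/K^2\rfloor$, with $\ell=\lceil p^{-1/2}\rceil$ as before. Constants may depend on $r$.

*Removing dense bundles.* Unroll the periodic direction. Current conservation defines a height on the faces of the lattice that rises by $x_e$ on crossing road $e$ upward. Its level lines are paths $\gamma_\theta(t)$, $\theta\in\mathbb R$, which are nondecreasing in $\theta$ and satisfy $\gamma_{\theta+D}=\gamma_\theta+2L$. Those with $\theta\in[0,D)$ make up $\mathbf x$. Following the idea of Lipschitz truncation [9], set

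$$
\tilde\gamma_\theta(t)=\max_{j=0,1,2,\dots}\big[\gamma_{\theta-jK}(t)+2\ell j\big].
$$

For $K>2r$ the maximum is attained. It defines an ordered family of lattice paths with the same periodicity and with $\tilde\gamma_{\theta+K}\ge\tilde\gamma_\theta+2\ell$. Any vertical window of height $O(\ell)$ therefore holds a weight $O(K)$ of the new paths.

Divide the network into a grid of $O(n^2)$ boxes with sides between $\ell$ and $2\ell$. Call a box *crowded* if, for some $\theta$, it contains a road of $\gamma_\theta$ that is not on $\tilde\gamma_\theta$. In that case there is a $j\ge1$ such that a weight $jK$ of original paths passes within $2\ell j$ of an end of that road. Every point on the left side of the box then has weight $jK$ within vertical distance $O(\ell j)$.

By the Hardy–Littlewood maximal inequality, such points occupy a length $O(D\ell/K)=O(L/K)$ in each column. There are thus $O(n^2/K)$ crowded boxes. The number of fast roads in a box has bounded second moment. By Cauchy–Schwarz, crowded boxes contain $O(n^2/\sqrt K)$ fast roads on average.

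*Choosing the fast roads to keep.* Call a fast road *bad* if any of the following holds:

1. It lies in a crowded box, or in the first or last $m$ layers.
2. It is within distance $3m$ of another fast road.
3. It can be reached from another fast road by at most $K\ell$ intervening steps, of which fewer than $m$ go up or fewer than $m$ go down.

The last two conditions involve $O(K\ell m)$ positions for the other road, so they have probability $O(1/K)$. The end layers contain $O(n/K^2)$ fast roads on average. Altogether there are $o(n^2)$ bad roads.

Let path $\theta$ mark each good fast road $e$ of $\gamma_\theta$ with probability $w_e/x_e$. All marked roads lie on $\tilde\gamma_\theta$. Keep the first marked road. Keep each later one if $\tilde\gamma_\theta$ has made at least $m$ up steps and $m$ down steps since the last kept road.

By condition 3, a discarded road comes more than $K\ell$ steps after the previous marked road. The total discarded weight is therefore at most $2LD/(K\ell)=O(n^2/K)$. If $w'_e\le w_e$ is the weight that keeps $e$, averaged over the marking, then $\sum(w_e-w_e')=o(n^2)$.

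*Inserting funnels.* Between consecutive kept roads, delete $m$ up steps and $m$ down steps from the step sequence of $\tilde\gamma_\theta$. Insert a random funnel at the beginning. At the end, insert the same steps in reverse order with up and down exchanged. The total displacement is unchanged.

Before the first kept road, replace the last $m$ steps by a reversed funnel and let the starting point move. After the last kept road, replace the first $m$ steps by a funnel. If no road is kept, shift the whole path by a uniformly random even amount in $[0,2m]$. Averaging over all these choices defines $\mathbf z$.

Each piece outside the funnels and kept roads is a fixed path shifted vertically by a random amount, and each shift has probability $O(1/m)$. Such pieces stay within $O(m)$ of $\tilde\gamma_\theta$. Their total current $z'_e$ on any road is therefore $O(K/m)=o(1)$, and

$$
\sum_e(z_e')^2\le O(K/m)\cdot2LD=O(K^3n^2)=R_p\cdot o(n^2).
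$$

By condition 2, the funnels of different kept roads are disjoint and contain no other fast road. Hence $z_e=w'_e+z'_e$ on fast roads. The squared currents due to the kept roads and their funnels sum to

$$
\Big[\frac4\pi\ln m+O(1)\Big]\sum_{e\in f}(w'_e)^2\le[R_p+O(1)]\sum_{e\in f}w_e^2 .
$$

The triangle inequality for the Euclidean norm completes the proof. ∎

## Appendix B: Nearly shortest flows must concentrate

Lemma 2 is related to the "highways and byways" problem, treated for undirected lattices with continuous weights in Refs. [10, 11]. Our lattice is directed and has many ties, so we give a direct proof. It combines a Russo-type count of pivotal roads with a shielding argument of the kind used by Licea and Newman [12].

*The constant $\mu$.* On the infinite lattice, take the mean of the least number of slow roads needed to reach a given vertex $j$ steps from the origin. Let $\tau_j$ be the minimum of this mean over such vertices, and put $\mu=\inf_j\tau_j/j$.

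For part (i), fix $j$ with $\tau_j/j\le\mu+\epsilon$. Send current $2$ from each left vertex along a succession of best $j$-step paths, alternating between the minimizing displacement and its mirror image. Each route stays within $O(j)$ of its initial height. All currents are therefore $O(j)$, and $\mathbb E\hat S\le\tau_j/j+o(1)$.

For $p<p_c$, the probability of a fast path of length $j$ from the origin decays exponentially in $j$ [13]. So for some $\sigma>0$,

$$
\chi=\sum_ve^{\sigma t(v)}\,\mathbb P(\text{a fast path leads from }0\text{ to }v)<\infty .
$$

A $j$-step path with exactly $i$ slow roads consists of $i+1$ fast stretches in disjoint layers. Such a path exists with probability at most $e^{-\sigma(j-i)}2^i\chi^{i+1}$. This is exponentially small when $i/j$ is small, so $\mu>0$.

Let $S_0$ be the least number of slow roads on a path across the network. A slab of $L-1$ layers has at most $L^2$ pairs of endpoints. For each pair, the least slow count has mean at least $(L-1)\mu$, and it changes by at most one when a layer is resampled. Azuma's inequality and a union bound, applied to two slabs, give

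$$
\mathbb ES_0\ge2L\mu-O(\sqrt{L\ln L}). \tag{B1}
$$

*Setup for part (ii).* Let $\phi(v)$ be the least number of slow roads on a path from the left end to $v$. Call a road *tight* if $\phi$ increases along it by exactly its slow count, which is $0$ or $1$. Let $F_j(e)$ be the set of endpoints of tight $j$-road paths that begin with $e$.

For fixed $j$ and large $L$, the set $F_j(e)$ is an interval of vertices. Indeed, a tight path from the left end to an intermediate vertex must meet one of the two tight paths from $e$ that enclose it.

Suppose that $\mathbb E\hat Q\le A$ and $\mathbb E\hat S<\mu+\zeta$. Sample a network, a path from $\mathbf u$, a uniform road $e$ on that path, and a uniform $j\in\{1,\dots,M\}$. We ignore the last $O(1)$ layers, which have probability $o(1)$.

Given the network, road $e$ has probability $u_e/4L^2$. By Cauchy–Schwarz, a set of roads, or of pairs $(e,j)$, with mean density $\varepsilon$ is hit with probability at most $\sqrt{A\varepsilon}$. This holds even when the set depends on the network.

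By Eq. (B1), $e$ is slow with probability at least $\mu-o(1)$. We cover this event by four unlikely ones, using large integers $N$, $H$ and $M$.

*1. One of the $M$ roads of the path starting from $e$ is not tight.* The number of non-tight roads on a path is at most its slow count minus $S_0$. By Eq. (B1), this event has probability at most $M\zeta+o(1)$.

*2. The road $e$ is slow and $|F_j(e)|>N$.* Fix a vertex $v$ and an earlier layer. If a slow road in that layer lies on a best path to $v$, making it fast forces every best path to $v$ to use it. The resulting events are disjoint for different roads of the layer. The mean number of such slow roads is therefore at most $(1-p)/p$.

Summing over $v$ shows that the pairs $(e,j)$ in question have mean density at most $1/(pN)$. The event has probability at most $\sqrt{A/(pN)}$.

*3. The vertex reached after $j$ roads is rough.* We call a vertex *rough* if $\phi$ varies by at least $H$ among the vertices within $N$ places of it in its column. Write $\phi_\pm=\phi(t,y\pm1)$. Then

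$$
\phi(t+1,y)\le1+\tfrac12(\phi_++\phi_-)-\tfrac12|\phi_+-\phi_-|.
$$

Sum this over the network, using $\phi\ge0$ and $\phi(0,\cdot)=0$. It follows that $|\phi_+-\phi_-|$ averages at most $2$. Rough vertices thus have density $O(N/H)$, and the event has probability $O(\sqrt{AN/H})$.

*4. The pair $(e,j)$ is exposed.* We call the pair *exposed* if $1\le|F_j(e)|\le N$ and $\phi$ varies by less than $H$ on $F_j(e)$ together with its two neighbors in the column. This depends only on the earlier layers.

Given an exposed pair, draw a path from each neighbor. The two paths move apart for $H$ steps and then move together until they meet, within $J=2H+N+1$ steps in all. With conditional probability at least some $c=c(p,N,H)>0$, both paths are fast and all roads between them are slow.

On this event, any path from $F_j(e)$ must meet one of the two paths, and it first crosses at least $H$ slow roads. The fast path from the neighbor reaches the meeting point with a strictly smaller slow count. No such path from $F_j(e)$ is tight, so $F_{j+J}(e)$ is empty.

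These extinction events are disjoint for values of $j$ that differ by at least $J$. For each $e$, the mean number of exposed values of $j$ is therefore at most $J/c$. The event has probability at most $\sqrt{AJ/(cM)}$.

If $e$ is slow and events 1–3 all fail, then $F_j(e)$ contains a vertex that is not rough and has at most $N$ vertices. So event 4 occurs. Choose $N$, then $H$, then $M$ large, and finally $\zeta$ small, so that each event has probability below $\mu/5$ for large $L$. This contradicts the bound $\mu-o(1)$ and proves part (ii). ∎
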